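# The Exact Second-Order Coding Rate of Large Quasi-Static MIMO Channels with Correlated and Non-Gaussian Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the second-order behavior of the optimal average error probability of the quasi-static multiple-input multiple-output (MIMO) channel with receiver channel knowledge, when the numbers of transmit and receive antennas are large and comparable. The fading may be correlated, non-centered and non-Gaussian. We require bounded channel gains, a non-degenerate diffuse component generated by independent entries with moments of all orders, and Lipschitz concentration of the remaining component. Upper and lower bounds then match uniformly in the block-length. The dispersion is $\operatorname{tr}[I-(I-\lambda S)^2]$, where $S$ is the capacity-achieving input covariance and $\lambda$ is the multiplier of the power constraint. In particular, for Rayleigh fading the upper bound of Hoydis, Couillet and Piantanida is exact at every second-order rate. An example shows that the diffuse component cannot be omitted.

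## I. Introduction

A delay-limited wireless link often has to send a whole codeword within one fading state, over a number of channel uses comparable to the number of antennas. Neither the ergodic capacity nor the outage probability then describes its reliability. A second-order analysis, in the tradition of Strassen [1], Hayashi [2] and Polyanskiy, Poor and Verdú [3], accounts for the fading and the noise together.

For a fixed number of antennas, Yang et al. [4] showed that quasi-static channels with smooth fading laws have zero dispersion. Collins and Polyanskiy [5] studied the dispersion of coherent isotropic block fading as the number of blocks grows. Hoydis, Couillet and Piantanida [6] considered a single Rayleigh block with $K$ transmit antennas, $N=cK$ receive antennas and block-length $n=\beta K$. For the limiting optimal error probability at second-order rate $r$, they proved

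$$\min\{\Phi(r/\theta_-),\,1/2\}\le \mathbb P_e(r|\beta,c)\le\Phi(r/\theta_+)\tag{1}$$

with explicit constants $\theta_-<\theta_+$. The gap arises because the variance of the information density depends on the Gram matrix of the codeword, which the power constraint does not determine. Pairs of bounds of this kind were later obtained for Rayleigh-product channels [7], channels with reflecting surfaces [8] and Jacobi channels [9].

For correlated or non-Gaussian fading, the mutual information has been studied in detail; see, e.g., [10]–[12]. These results concern infinite block-length. We know of no matching converse at finite block-length for such large channels.

### A. Contribution and outline

We close the gap in (1), and we do so for a general class of fading laws and for all block-lengths at once. Under Assumptions A1–A3 below, Theorem 2 shows that the optimal error probability is, to second order, the distribution function of

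$$n\log\det(I+HSH^*)+\sqrt{nV}\,\mathcal N(0,1),\qquad V=\operatorname{tr}[I-(I-\lambda S)^2],$$

evaluated at the logarithm of the code size. The two summands are independent. No unitary invariance is assumed.

The proof does not use a central limit theorem for individual codewords. Its main step is Theorem 1: if a suitably normalized polynomial statistic of a codeword differs from its value for a Gaussian input, then the channel output reveals this. The converse charges such codewords far more than the second-order term.

Several ideas come from earlier work. That good codes imitate the capacity-achieving distribution was developed by Polyanskiy and Verdú [13] and used for MIMO dispersion in [5]. The converse starts from the Verdú–Han inequality [14] with an auxiliary output law, as in [2], [3], [6]. Estimating a polynomial from independent unbiased samples is classical [15], and the greedy decomposition in Lemma 4 follows Frieze and Kannan [16].

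Section II gives the model and Section III the results. All proofs are in the appendices.

### Notation and definitions

Logarithms are natural and $\Phi$ is the standard normal distribution function. We write $A^*$, $\|A\|$ and $\|A\|_F$ for the conjugate transpose, spectral norm and Frobenius norm. Gradients and Lipschitz constants refer to the Frobenius norm.

We write $x\lesssim y$ if $x$ is at most a constant times $y$. We write $\xi\prec y$ if $(\mathbb E|\xi|^\ell)^{1/\ell}\le C_{\ell,\epsilon}K^\epsilon y$ for all $\ell\ge1$ and $\epsilon>0$. Such bounds can be multiplied, and they are preserved by maxima over polynomially many (in $K$) variables.

Limits are taken as $K\to\infty$. Constants and $o(1)$ terms depend only on the constants in A1–A3 and on parameters declared fixed. They never depend on the block-length, the code size or the codeword.

## II. Channel model and problem statement

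The channel is

$$Y=HX+W,\qquad X\in\mathbb C^{K\times n},\quad H\in\mathbb C^{N\times K},$$

where $W$ has i.i.d. $\mathcal{CN}(0,1)$ entries and $H,X,W$ are independent. The receiver knows $H$, and the transmitter knows only its law.

**Definition 1 (Optimal error probability).** An $(n,M)$-code has $M$ equiprobable codewords, each with $\|X\|_F^2\le nK$, and a decoder acting on $(Y,H)$. The infimum of the average error probability over such codes is $P^\star(n,M)$.

The fading matrix has the form

$$H=\Xi T,\qquad \Xi=H_0+K^{-1/2}RZ,$$

with deterministic $R\in\mathbb C^{N\times N}$ and $T\in\mathbb C^{K\times K}$. Fix constants $b\ge1$ and $(m_\ell)_{\ell\ge1}$. We assume:

- **A1.** $K/b\le N\le bK$, $\ \|R\|,\|T\|\le b$, and $\|R\|_F^2,\|T\|_F^2\ge K/b$.
- **A2.** The entries of $Z$ are independent and centered, with $\mathbb E|Z_{ij}|^2\ge1/b$ and $\mathbb E|Z_{ij}|^\ell\le m_\ell$ for all $\ell$.
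- **A3.** $H_0$ is independent of $Z$ and $\mathbb E\|H_0\|\le b$. Every real 1-Lipschitz function $f$ satisfies $\mathbb E|f(H_0)-\mathbb Ef(H_0)|^\ell\le m_\ell K^{-\ell/2}$ for all $\ell$.

The channel of [6] has $H_0=0$, $R=\sigma^{-1}I$, $T=I$ and i.i.d. $\mathcal{CN}(0,1)$ entries. The assumptions allow singular correlation matrices, variance profiles bounded above and below, and Nakagami, log-normal or discrete entries. Assumption A3 holds for a deterministic line-of-sight matrix of bounded norm. It also holds for any Gaussian matrix whose mean has bounded norm and whose covariance operator has norm $O(1/K)$.

Let $S$ be any maximizer of $\mathbb E\log\det(I+HSH^*)$ over $S\succeq0$ with $\operatorname{tr}S=K$. Define

$$Q=(I+HSH^*)^{-1},\qquad L=-\log\det Q,\qquad \lambda=\tfrac1K\,\mathbb E\operatorname{tr}(I-Q),$$

$$V=\operatorname{tr}[I-(I-\lambda S)^2],\qquad F_n(x)=\mathbb E\,\Phi\Big(\frac{x-nL}{\sqrt{nV}}\Big),\qquad s=\sqrt{n(n+K)}.$$

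Here $s$ is the second-order scale: the fading contributes order $n$ and the noise contributes order $\sqrt{nK}$.

Let $\widetilde X$ have i.i.d. $\mathcal{CN}(0,S)$ columns, independent of everything else. Let $\mathbb Q_H$ be the law of $H\widetilde X+W$ given $H$.

## III. Main results

The first result concerns polynomial statistics of a codeword.

**Definition 2 (Regular statistic).** A function $\psi:(\mathbb C^{K\times n})^d\to\mathbb R$ is *regular*, with constants $(A_\epsilon)_{\epsilon>0}$, if it is real-affine in each argument and, for all $j$ and $\epsilon$,

$$\|\nabla_j\psi(U_1,\dots,U_d)\|_F\le \frac{A_\epsilon K^\epsilon}{\sqrt{nK}}\Big(1+\frac{\max_i\|U_i\|}{\sqrt{n+K}}\Big)^d.$$

We write $\psi[X]=\psi(TX,\dots,TX)$.

**Theorem 1.** Assume A1–A3, and fix $d$, $(A_\epsilon)$ and $\eta,\tau>0$. For every regular $\psi$ there is a set $\mathcal E\subset\mathbb C^{N\times n}$, depending measurably on $(H_0,Z)$, such that:

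1. $\mathbb Q_H(\mathcal E)\le\exp(-nK^{3/4})$ for every realization of $(H_0,Z)$;
2. $\Pr[HX+W\in\mathcal E]=1-o(1)$, uniformly over all $X$ with $\|X\|\le\tau\sqrt{n+K}$ and $|\psi[X]-\mathbb E\psi[\widetilde X]|>\eta$.

*Proof.* See Appendix C. ∎

This leads to the main result.

**Theorem 2.** There is a sequence $\eta_K\to0$, depending only on $b$ and $(m_\ell)$, such that under A1–A3 and for all $n,M\ge1$,

$$F_n(\log M-\eta_Ks)-\eta_K\ \le\ P^\star(n,M)\ \le\ F_n(\log M+\eta_Ks)+\eta_K.\tag{2}$$

Moreover, $K\lesssim V\le K$. In particular, $|P^\star(n,M)-F_n(\log M)|\lesssim\eta_K$ for all $M$ and all $n\le bK$.

*Proof.* See Appendix B. ∎

When $L$ is asymptotically normal, (2) becomes a normal approximation valid at every block-length.

**Corollary 1 (Correlated Rician fading).** Let $K/b\le N\le bK$ and $\|\mathbb EH\|\le b$. Suppose the $2NK$ real coordinates of $H$ are jointly Gaussian, with a covariance matrix whose eigenvalues lie in $[1/(bK),\,b/K]$. Then

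$$\sup_{n,M\ge1}\left|P^\star(n,M)-\Phi\Big(\frac{\log M-n\,\mathbb EL}{\sqrt{n^2\operatorname{Var}L+nV}}\Big)\right|\to0.$$

To compare with (1), let $N=cK$ and $n=\beta K$. Let $\delta>0$ solve $\sigma^2\delta=c-\delta/(1+\delta)$, and put

$$C=\log(1+\delta)+c\log\Big(1+\frac1{\sigma^2(1+\delta)}\Big)-\frac\delta{1+\delta},\qquad \chi=\frac{\delta^2}{c(1+\delta)^2}.$$

As in [6], $\mathbb P_e(r|\beta,c)$ is the infimum of the upper limit of the error probability over code sequences with $\liminf(\log M-nKC)/\sqrt{nK}\ge r$.

**Corollary 2 (I.i.d. fading).** Let the entries of $\sigma\sqrt K\,H$ be i.i.d. copies of a variable $z$ with finite moments of all orders. Assume that $z$ and $-z$ have the same law, $\mathbb E|z|^2=1$ and $\mathbb Ez^2=0$. Put $\kappa=\mathbb E|z|^4-2$. Then, for every real $r$,

$$\mathbb P_e(r|\beta,c)=\Phi\left(\frac{r+\frac12\sqrt\beta\,\kappa\chi}{\sqrt{\theta_+^2+\beta\kappa\chi}}\right),\qquad \theta_+^2=-\beta\log(1-\chi)+1-\frac1{(1+\delta)^2}.$$

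This $\theta_+$ is the constant in (1). For Rayleigh fading $\kappa=0$, so $\mathbb P_e(r|\beta,c)=\Phi(r/\theta_+)$.

Concentration of the fading alone is not enough for these results.

**Proposition 1.** There is a sequence of Gaussian channels satisfying A1–A3, except that $R=0$, for which (2) fails at $n=1$ for every choice of the maximizers $S$ and every sequence $\eta_K\to0$.

The last three statements are proved in Appendix D.

**Remark 1 (Why $\theta_-$ is not attained).** The constant $\theta_-$ corresponds to codewords with $XX^*=nI$. For $n=\beta K$, the statistic $\operatorname{Re}\operatorname{tr}(U_1U_2^*U_3U_4^*)/(Kn^2)$ is regular. It equals $1$ on these codewords, whereas its Gaussian mean is $1+1/\beta$. By Theorem 1, their outputs are highly atypical under $\mathbb Q_H$. The resulting loss exceeds the gain from the smaller variance.

**Remark 2 (On the quantity $V$).** For a deterministic matrix with singular values $h_i$ and water-filling powers $p_i$, one has $1-\lambda p_i=(1+h_i^2p_i)^{-1}$. The formula for $V$ then reduces to the dispersion of parallel Gaussian channels. For $S=I$, the quantity $n\operatorname{Var}L+V$ agrees with the dispersion found in [5] for isotropic fading of rank greater than one, in the different limit of many blocks.

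**Remark 3 (Long and short blocks).** For $n\gg K$, (2) has resolution $o(n)$. It then says that no code improves on the outage probability of $S$ at that resolution. For $n\le bK$, including $n=1$, the resolution is $o(\sqrt{nK})$.

## IV. Summary and directions for future work

Under A1–A3, the second-order performance of a large quasi-static MIMO channel is determined by the law of its mutual information and by the single number $V$. Our argument gives no useful rate for $\eta_K$, and it uses moments of all orders. It would be interesting to find the optimal rate and the weakest moment condition. The case without a diffuse component also remains open.

## Appendix A. Auxiliary results on the information density

We use the Gaussian Poincaré inequality and the following standard facts.

**(F1)** Latała's bound [17] gives $\mathbb E\|Z\|\lesssim\sqrt K$ for independent centered entries with bounded fourth moments. The Hoffmann-Jørgensen inequality [18, Ch. 6] bounds the $L^\ell$ norm of $\|Z\|$ by a constant times $\mathbb E\|Z\|+\|\max_{ij}|Z_{ij}|\|_{L^\ell}$. With A3, it follows that $\|Z\|/\sqrt K$, $\|H_0\|$ and $\|\Xi\|$ have bounded moments of all orders. So does the norm of a standard Gaussian $N\times n$ or $K\times n$ matrix divided by $\sqrt{n+K}$.

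**(F2)** Let $f$ be a function of independent variables, and let $f_i'$ be obtained by resampling the $i$th variable. For $\ell\ge2$, the moment Efron–Stein inequality [19] states that
$$\|f-\mathbb Ef\|_{L^\ell}\le C_\ell\big\|\big(\textstyle\sum_i(f-f_i')^2\big)^{1/2}\big\|_{L^\ell}.$$

**(F3)** By Gaussian isoperimetry [18, Ch. 1], if $\mathbb Q_H(\mathcal A)\ge1/2$, then the set of points at distance at least $t$ from $\mathcal A$ has $\mathbb Q_H$-measure at most $\exp(-t^2/\|Q^{-1}\|)$.

**(F4)** Let $\xi=\sum_i\beta_i(E_i-1)$ with i.i.d. standard exponential $E_i$, $|\beta_i|\le\bar\beta$ and $v=\sum_i\beta_i^2$. By the Berry–Esseen theorem, $\xi$ is within Kolmogorov distance $O(\bar\beta/\sqrt v)$ of $\mathcal N(0,v)$. Also $\mathbb Ee^{u\xi}\le e^{u^2v}$ for $|u|\bar\beta\le1/2$.

Put

$$\Sigma=TST^*,\qquad \Gamma=\Xi^*Q\,\Xi,\qquad G=H^*QH=T^*\Gamma T,\qquad \bar\Gamma=\mathbb E\Gamma,\qquad\bar G=\mathbb EG.$$

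Note that $\operatorname{tr}(GS)=\operatorname{tr}(I-Q)$ and $0\preceq S^{1/2}GS^{1/2}\preceq I$.

**Lemma 1 (Optimality conditions).** We have $\bar G\preceq\lambda I$, $\ \bar GS^{1/2}=\lambda S^{1/2}$ and $\lambda S\preceq I$. Moreover, $1\lesssim\lambda\le1$ and $\lambda K\le V\le K$.

*Proof.* The gradient of the objective at $S$ is $\bar G$. Comparing $S$ with $Kvv^*$ for unit vectors $v$ gives $Kv^*\bar Gv\le\operatorname{tr}(\bar GS)=\lambda K$. Thus $\lambda I-\bar G\succeq0$. Since $\operatorname{tr}[(\lambda I-\bar G)S]=0$, we get $\bar GS^{1/2}=\lambda S^{1/2}$. Hence $\lambda S=S^{1/2}\bar GS^{1/2}\preceq I$. This gives $\lambda\le1$ and, because $x\le2x-x^2\le1$ on $[0,1]$, the bounds on $V$.

By A1 and A2, $\mathbb E\|H\|_F^2\ge\|R\|_F^2\|T\|_F^2/(bK)\gtrsim K$. For a small constant $t\in(0,1)$, optimality of $S$ and (F1) give

$$\mathbb EL\ge\mathbb E\log\det(I+tHH^*)\ge t\,\mathbb E\|H\|_F^2-\tfrac12t^2K\,\mathbb E\|H\|^4\gtrsim K.$$

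On the other hand, $\log(1+x)\le\sqrt x\sqrt{x/(1+x)}$. By the Cauchy–Schwarz inequality, $(\mathbb EL)^2\le\lambda K\,\mathbb E\operatorname{tr}(HSH^*)\lesssim\lambda K^2$. Thus $\lambda\gtrsim1$. ∎

In particular, $\|S\|$ and $\|\Sigma\|$ are bounded. The next lemma is proved in Appendix C.

**Lemma 2.** For every deterministic $A\in\mathbb C^{K\times K}$, we have $\operatorname{tr}[(\Gamma-\bar\Gamma)A]\prec K^{-1/2}\|A\|_F$.

Let $p_H(y|X)$ be the channel density and $q_H$ the density of $\mathbb Q_H$. The information density is $\imath(X;y)=\log(p_H(y|X)/q_H(y))$. For $U,U'\in\mathbb C^{K\times n}$, define the random variable $\zeta(U,U')$ by

$$s\,\zeta(U,U')=\operatorname{Re}\operatorname{tr}[(\Gamma-\bar\Gamma)(UU'^*-n\Sigma)]+2\operatorname{Re}\operatorname{tr}(W^*Q\,\Xi U)-\operatorname{tr}[(I-Q)(WW^*-nI)].\tag{3}$$

Write $\zeta_X=\zeta(TX,TX)$. For $Y=HX+W$, expanding $\imath(X;Y)=nL+\operatorname{tr}(Y^*QY)-\|W\|_F^2$ gives

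$$\imath(X;Y)=nL+s\zeta_X+\operatorname{tr}[\bar G(XX^*-nS)].$$

Therefore, by Lemma 1,

$$\imath(X;Y)\le nL+s\zeta_X-\lambda(nK-\|X\|_F^2),\tag{4}$$

with equality if the columns of $X$ lie in the range of $S$.

**Lemma 3 (Fluctuations of the information density).**

(i) For deterministic $U,U'$, let $\rho=1+\max(\|U\|,\|U'\|)/\sqrt{n+K}$. Then $\zeta(U,U')\prec\rho^2$. Adding a deterministic $\Delta$ to either argument changes $\zeta$ by a quantity $\prec\rho\|\Delta\|_F/\sqrt{nK}$.

(ii) $\mathbb E\exp(u\zeta_{\widetilde X})\le\exp(3u^2)$ for $|u|\le s/2$.

(iii) $\sup_x|\Pr[nL+s\zeta_{\widetilde X}\le x]-F_n(x)|=o(1)$.

*Proof.* (i) We have $\|U\|_F\le\sqrt{\min(n,K)}\,\|U\|\le\rho\sqrt{2nK}$. Hence $\|UU'^*-n\Sigma\|_F\lesssim\rho^2s\sqrt K$, and Lemma 2 shows that the first term of (3) is $\prec\rho^2s$. Given $\Xi$, the second term is centered Gaussian with variance at most $2\|\Xi\|^2\|U\|_F^2$. The third is a sum as in (F4), with $\bar\beta=1$ and $v\le nN$. These two terms are thus $\prec\rho\sqrt{nK}\le\rho s$.

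The same estimates bound the increment of (3) by $\prec(\rho\sqrt{(n+K)/K}+1)\|\Delta\|_F$. Dividing by $s$ gives the claim.

(ii) and (iii). Write the $t$th columns of $\widetilde X$ and $W$ as $S^{1/2}x_t$ and $w_t$, and stack $x_t,w_t$ into a vector $g_t\sim\mathcal{CN}(0,I_{K+N})$. Equality in (4) yields

$$s\zeta_{\widetilde X}=\sum_{t=1}^n(g_t^*Bg_t-\operatorname{tr}B),\qquad B=\Pi-\operatorname{diag}(\lambda S,I_N).$$

Here $\Pi=[HS^{1/2},I]^*Q\,[HS^{1/2},I]$ is an orthogonal projection of rank $N$, and $\operatorname{tr}B=-\lambda K$. Both terms of $B$ lie between $0$ and $I$, so $\|B\|\le1$. Furthermore,

$$\operatorname{tr}B^2=2\operatorname{tr}[G(S-\lambda S^2)]+\lambda^2\operatorname{tr}S^2\le3K.$$

By Lemma 1 the mean of $\operatorname{tr}B^2$ is $V$, and by Lemma 2, $\operatorname{tr}B^2-V\prec1$. Since $V\gtrsim K$, both claims follow from (F4), applied conditionally on $H$ with $v=n\operatorname{tr}B^2$. ∎

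The last lemma removes large singular values from a codeword. The energy saved pays for describing the removed part.

**Lemma 4 (Reduction to bounded spectral norm).** There is a countable family of matrices $X_\alpha$ and weights $w_\alpha>0$, with $\sum_\alpha w_\alpha=1$, having the following property. Every $X$ with $\|X\|_F^2\le nK$ can be written as $X=X_\alpha+X'$ with

$$\|X'\|\le2\sqrt{5(n+K)/\lambda},\qquad\log(1/w_\alpha)\le\log2+\lambda(nK-\|X'\|_F^2).$$

*Proof.* Take $1/4$-nets of the unit spheres of $\mathbb C^K$ and $\mathbb C^n$, of sizes at most $9^{2K}$ and $9^{2n}$. Let $\mathcal D$ be the set of products $uv^*$ of net points. For every $X$, some such product satisfies $\operatorname{Re}u^*Xv\ge\|X\|/2$. Put $t^2=5(n+K)/\lambda$, so that $\log(2|\mathcal D|)\le\lambda t^2$.

If $\|X\|>2t$, this product gives $\|X-tuv^*\|_F^2\le\|X\|_F^2-t^2$. Repeat the subtraction until the remainder $X'$ has norm at most $2t$. If this takes $j\ge0$ steps, then $jt^2\le nK-\|X'\|_F^2$.

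Let $\alpha$ range over finite words in $\mathcal D$, and let $X_\alpha$ be $t$ times the sum of the letters. Give a word of length $j$ the weight $\frac12(2|\mathcal D|)^{-j}$. These weights sum to one and satisfy the stated bound. ∎

## Appendix B. Proof of Theorem 2

Fix $\eta\in(0,1)$. We prove

$$F_n(\log M-3\eta s)-4\eta-o(1)\le P^\star(n,M)\le F_n(\log M+4\eta s)+2\eta+o(1).\tag{5}$$

Letting $\eta$ decrease slowly with $K$ then gives (2). The bounds on $V$ are in Lemma 1. For $n\le bK$, the Lipschitz constant of $F_n$ is at most $(nV)^{-1/2}\lesssim1/s$, which gives the last assertion.

We use the smoothed step function

$$\varphi(x)=\int_{x/\eta^2}^\infty\frac{1-\cos t}{\pi t^2}\,dt.$$

The integrand is the probability density $\frac1{2\pi}\int_{-1}^1(1-|u|)e^{iut}du$, and its integral over $[y,\infty)$ is at most $1/y$ for $y>0$. Consequently,

$$\mathbf 1\{x\le-\eta\}-\eta\le\varphi(x)\le\mathbf 1\{x\le\eta\}+\eta,\qquad|\varphi^{(l)}|\le\eta^{-2l}\quad(l\ge0).\tag{6}$$

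### A. Proof of the lower bound

**Step 1: a polynomial minorant.** Put $a=(nL-\log M)/s+2\eta$. Fix $k\ge1$ with $2\cdot4^{-k}\exp(12/\eta^4)\le\eta$. Define

$$\pi(x)=\sum_{l=0}^{2k}a_lx^l,\qquad a_l=\frac{\varphi^{(l)}(a)}{l!}\ \ (l<2k),\qquad a_{2k}=-\frac{\eta^{-4k}}{(2k)!}.$$

By Taylor's theorem and (6),

$$0\le\varphi(a+x)-\pi(x)\le\frac{2(x/\eta^2)^{2k}}{(2k)!}\le2\cdot4^{-k}\cosh(2x/\eta^2).\tag{7}$$

Taking expectations over $(H_0,Z,W)$, set

$$\psi(U_1,\dots,U_{4k})=\mathbb E\sum_{l=0}^{2k}a_l\prod_{i=1}^l\zeta(U_{2i-1},U_{2i}).$$

This function is real-affine in each argument, and $|a_l|\le\eta^{-2l}$. By Lemma 3(i) and Hölder's inequality, it is regular with $d=4k$ and with constants independent of $n$ and $M$. Since $\psi[X]=\mathbb E\pi(\zeta_X)$, (7) and Lemma 3(ii) give, for large $K$,

$$\psi[X]\le\mathbb E\varphi(a+\zeta_X)\ \text{ for all }X,\qquad\mathbb E\psi[\widetilde X]\ge\mathbb E\varphi(a+\zeta_{\widetilde X})-\eta.\tag{8}$$

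Let $\mathcal E$ be given by Theorem 1 for this $\psi$ and $\eta$, with a constant $\tau\ge2\sqrt{5/\lambda}$. Write $\Lambda=nK^{3/4}$.

**Step 2: the auxiliary output measure.** With the family from Lemma 4, define

$$\hat q(y)=\sum_\alpha w_\alpha\big(1+e^\Lambda\mathbf 1\{y-HX_\alpha\in\mathcal E\}\big)\,q_H(y-HX_\alpha).$$

For each $(H_0,Z)$, its integral is at most $2$. The decoding regions of a code are disjoint. So for any $\gamma$, the probability that decoding is correct and $p_H(Y|X)\le e^\gamma\hat q(Y)$ is at most $2e^\gamma/M$. Hence

$$P^\star(n,M)\ge\inf_{\|X\|_F^2\le nK}\Pr\Big[\log\frac{p_H(Y|X)}{\hat q(Y)}\le\gamma\Big]-\frac{2e^\gamma}M.$$

Decompose $X=X_\alpha+X'$ by Lemma 4 and put $Y'=Y-HX_\alpha=HX'+W$. Keep only the term $\alpha$ in $\hat q$ and apply (4) to $X'$. The energy terms cancel, leaving

$$\log\frac{p_H(Y|X)}{\hat q(Y)}\le\log2+nL+s\zeta_{X'}-\Lambda\mathbf 1\{Y'\in\mathcal E\}.$$

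Choosing $\gamma=\log(2M)-\eta s$, we obtain

$$P^\star(n,M)\ge\inf_{\|X'\|\le\tau\sqrt{n+K}}\Pr\Big[a+\zeta_{X'}-\frac\Lambda s\mathbf 1\{Y'\in\mathcal E\}\le\eta\Big]-4e^{-\eta s}.\tag{9}$$

**Step 3: the two kinds of codewords.** Suppose first that $|\psi[X']-\mathbb E\psi[\widetilde X]|\le\eta$. Drop the indicator in (9). By (6) and (8), the probability is at least

$$\mathbb E\varphi(a+\zeta_{X'})-\eta\ \ge\ \mathbb E\psi[\widetilde X]-2\eta\ \ge\ \Pr[a+\zeta_{\widetilde X}\le-\eta]-4\eta.$$

Otherwise, Theorem 1 gives $Y'\in\mathcal E$ with probability $1-o(1)$. We have $\Lambda/s\ge K^{1/4}/\sqrt2$, while $\zeta_{X'}\prec1$ and $\zeta_{\widetilde X}\prec1$ by Lemma 3. So, with probability $1-o(1)$,

$$\zeta_{X'}-(\Lambda/s)\mathbf 1\{Y'\in\mathcal E\}\le\zeta_{\widetilde X}.$$

The probability in (9) is then at least $\Pr[a+\zeta_{\widetilde X}\le\eta]-o(1)$.

In both cases, Lemma 3(iii) gives the lower bound in (5). ∎

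### B. Proof of the upper bound

Let $\mathcal S$ be the event $nK-\eta\sqrt{nK}\le\|\widetilde X\|_F^2\le nK$. Apply (F4) with $\bar\beta=1/\lambda$ and $v=n\operatorname{tr}S^2\in[nK,nK/\lambda]$. It gives $\Pr[\mathcal S]\gtrsim1$ for large $K$.

Draw $M$ codewords independently from the law of $\widetilde X$ given $\mathcal S$. Decode to the unique codeword whose information density exceeds $\gamma=\log M+\eta s$, and declare an error if there is no unique one. Given $H$, the output law is at most $\mathbb Q_H/\Pr[\mathcal S]$. Also $\mathbb Q_H\{y:\imath(X;y)>\gamma\}\le e^{-\gamma}$ for every $X$. The union bound therefore gives

$$P^\star(n,M)\le\Pr[\imath(\widetilde X;H\widetilde X+W)\le\gamma\mid\mathcal S]+e^{-\eta s}/\Pr[\mathcal S].$$

On $\mathcal S$, equality in (4) shows that the information density is at least $nL+s\zeta_{\widetilde X}-\eta s$. Now put $a=(nL-\log M)/s-3\eta$ and $g(X)=\mathbb E\varphi(a+\zeta_X)$. By (6),

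$$P^\star(n,M)\le\mathbb E[g(\widetilde X)\mid\mathcal S]+\eta+o(1).$$

Lemma 3(i) bounds the local Lipschitz constant of $g$ at $X$ by $\prec(1+\|X\|/\sqrt{n+K})/\sqrt{nK}$. The Poincaré inequality then gives $\operatorname{Var}g(\widetilde X)=o(1)$. Conditioning on $\mathcal S$ thus changes the mean of $g(\widetilde X)$ by $o(1)$.

Finally, (6) and Lemma 3(iii) give $\mathbb Eg(\widetilde X)\le F_n(\log M+4\eta s)+\eta+o(1)$. This proves the upper bound in (5). ∎

This part of the proof uses the lower bound on $\|R\|_F$ only through the inequality $\mathbb E\|H\|_F^2\gtrsim K$ in Lemma 1.

## Appendix C. Proofs of the random matrix results

### A. Proof of Lemma 2

We may assume that $A$ is Hermitian with $\|A\|_F=1$. Consider the linearization

$$\mathcal M=\begin{pmatrix}I_N&-\Xi&0\\-\Xi^*&0&I_K\\0&I_K&\Sigma\end{pmatrix}.$$

The system $\mathcal M(x,y,z)=(v_1,v_2,v_3)$ has the unique solution

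$$x=Q(v_1-\Xi\Sigma v_2+\Xi v_3),\qquad z=v_2+\Xi^*x,\qquad y=v_3-\Sigma z.$$

Thus $\mathcal G=\mathcal M^{-1}$ satisfies $\|\mathcal G\|\lesssim(1+\|\Xi\|)^2$, and its $(3,3)$ block is $\Gamma$. With $\mathcal A=\operatorname{diag}(0,0,A)$, we must bound the fluctuations of $f=\operatorname{tr}(\mathcal A\mathcal G)$.

*Fluctuations due to $Z$.* Replace $Z_{ij}$ by an independent copy $Z_{ij}'$. This replaces $\mathcal M$ by $\mathcal M-E$, where

$$E=\xi\,u_iv_j^*+\bar\xi\,v_ju_i^*,\qquad\xi=\frac{Z_{ij}'-Z_{ij}}{\sqrt K},\qquad u_i=(Re_i,0,0),\qquad v_j=(0,e_j,0).$$

Let $\mathcal G'$ be the new inverse and put $\mathcal B=\mathcal G\mathcal A\mathcal G$. The resolvent identity gives

$$f_{ij}'-f=\operatorname{tr}(\mathcal BE)+\operatorname{tr}(\mathcal BE\mathcal G'E).$$

We have $\max_{ij}\sqrt K|\xi|\prec1$ and $\max_{ij}\|\mathcal G'\|\prec1$. Hence there is a variable $\omega\prec1$, the same for all $i,j$, such that

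$$|f_{ij}'-f|\le\omega\big(K^{-1/2}|u_i^*\mathcal Bv_j|+K^{-1}|u_i^*\mathcal Bu_i|+K^{-1}|v_j^*\mathcal Bv_j|\big).$$

Each of $\sum_{ij}|u_i^*\mathcal Bv_j|^2$, $\sum_i|u_i^*\mathcal Bu_i|^2$ and $\sum_j|v_j^*\mathcal Bv_j|^2$ is $\lesssim\|\mathcal B\|_F^2\prec1$. Therefore $\sum_{ij}|f_{ij}'-f|^2\prec1/K$. Applying (F2) conditionally on $H_0$ gives $f-g(H_0)\prec K^{-1/2}$, where $g(H_0)=\mathbb E[f\mid H_0]$.

*Fluctuations due to $H_0$.* By the resolvent identity and (F1),

$$|g(H_0)-g(H_0')|\lesssim(1+\|H_0\|+\|H_0'\|)^4\,\|H_0-H_0'\|_F.$$

Fix $\epsilon>0$. Extend the restriction of $g$ to $\{\|H_0\|\le K^\epsilon\}$ to a function $\tilde g$ with global Lipschitz constant $\lesssim K^{4\epsilon}$. By A3, $\|\tilde g-\mathbb E\tilde g\|_{L^\ell}\lesssim K^{4\epsilon-1/2}$. Since $g(0)=\tilde g(0)$,

$$|g-\tilde g|\lesssim K^{4\epsilon+1/2}(1+\|H_0\|)^5\,\mathbf 1\{\|H_0\|>K^\epsilon\}.$$

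By (F1), the right-hand side has $L^\ell$ norm $O(1/K)$. As $\epsilon$ is arbitrary, $g-\mathbb Eg\prec K^{-1/2}$. ∎

### B. Proof of Theorem 1

We may assume that $K$ is large, and otherwise take $\mathcal E$ empty. The idea is to construct $d$ conditionally independent unbiased estimates of $TX$ from the output and to insert them into $\psi$.

**Step 1: separating $d$ groups of rows of $Z$.** Let $h=\lfloor K/(2db^3)\rfloor$. For any subspace of dimension at most $dh$, the squared distances of the columns of $R$ to it sum to at least $\|R\|_F^2-dhb^2\ge K/(2b)$. Some column therefore has squared distance at least $1/(2b^2)$.

Choose a set $J$ of $dh$ columns spanning the largest volume. By the preceding observation this volume is positive. By maximality, each chosen column has squared distance at least $1/(2b^2)$ from the span of the other chosen columns.

Split $J$ into sets $J_1,\dots,J_d$ of size $h$. Let $R_j$ and $Z_j$ consist of the columns of $R$ and the rows of $Z$ indexed by $J_j$. Let $P_j$ project onto the orthogonal complement of the columns indexed by $J\setminus J_j$. The diagonal entries of $B_j=R_j^*P_jR_j$ are then at least $1/(2b^2)$.

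By A2, $D_j=K^{-1}\mathbb E[Z_j^*B_jZ_j]$ is diagonal, with entries at least $h/(2b^3K)\gtrsim1$. Define

$$\Theta_j=K^{-1/2}D_j^{-1}Z_j^*R_j^*P_j,\qquad\Psi(y)=\psi(\Theta_1y,\dots,\Theta_dy).$$

By (F1), $\|\Theta_j\|\prec1$.

**Step 2: accuracy of the estimate.** Let $X$ be independent of $(H_0,Z,W)$ with $\|X\|\prec\sqrt{n+K}$. Put $U=TX$ and $Y=HX+W$. Let $\mathcal F$ be generated by $X$, $W$, $H_0$ and the rows of $Z$ outside $J$. Then

$$Y=K^{-1/2}\sum_jR_jZ_jU+Y_0,$$

where $Y_0$ is $\mathcal F$-measurable and $\|Y_0\|\prec\sqrt{n+K}$. Since $P_jR_i=0$ for $i\ne j$,

$$\Theta_jY=K^{-1}D_j^{-1}Z_j^*B_jZ_jU+K^{-1/2}D_j^{-1}Z_j^*R_j^*P_jY_0.$$

Given $\mathcal F$, the matrices $\Theta_jY$ are independent and each has mean $U$. Because $\psi$ is affine in each argument, $\mathbb E[\Psi(Y)\mid\mathcal F]=\psi[X]$.

For a fixed matrix $A$, the variable $\operatorname{tr}(A^*\Theta_jY)$ is a quadratic form plus a linear form in the entries of $Z_j$. The Euclidean norms of the two coefficient arrays are

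$$K^{-1}\|B_j\|_F\|UA^*D_j^{-1}\|_F\lesssim K^{-1/2}\|U\|\|A\|_F$$

and

$$K^{-1/2}\|R_j^*P_jY_0A^*D_j^{-1}\|_F\lesssim K^{-1/2}\|Y_0\|\|A\|_F.$$

For independent centered entries with bounded fourth moments, the variance of such a form is at most a constant times the squared norm of its coefficients.

Apply this with $A=\nabla_j\psi(\Theta_1Y,\dots,\Theta_dY)$. Given $\mathcal F$, this matrix does not depend on $Z_j$, and regularity gives $\|A\|_F\prec(nK)^{-1/2}$. The Efron–Stein inequality over $Z_1,\dots,Z_d$ now yields

$$\mathbb E\big(\Psi(Y)-\psi[X]\big)^2\prec\frac{n+K}K\cdot\frac1{nK}\le\frac2K.\tag{10}$$

**Step 3: the exceptional set.** Write $\bar\psi=\mathbb E\psi[\widetilde X]$. Regularity and the Poincaré inequality give $\operatorname{Var}\psi[\widetilde X]\prec1/(nK)$. Together with (10), this shows that $\Psi(H\widetilde X+W)-\bar\psi\to0$ in probability.

Let $\epsilon=1/(32d+48)$ and $\mathcal Y=\{y:\|y\|\le K^\epsilon\sqrt{n+K}\}$. Define

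$$\mathcal E_0=\{y\in\mathcal Y:|\Psi(y)-\bar\psi|\le\eta/3\},\qquad\mathcal E_1=\{y\in\mathcal Y:|\Psi(y)-\bar\psi|\ge2\eta/3\}.$$

Call $(H_0,Z)$ *good* if $\|H\|\le K^\epsilon$, $\max_j\|\Theta_j\|\le K^\epsilon$ and $\mathbb Q_H(\mathcal E_0)\ge1/2$. By (F1) and Markov's inequality, this has probability $1-o(1)$. Set $\mathcal E=\mathcal E_1$ for good realizations and $\mathcal E=\emptyset$ otherwise.

For a good realization, regularity shows that $\Psi$ has Lipschitz constant $\lesssim K^{(2d+2)\epsilon}/\sqrt{nK}$ on the convex set $\mathcal Y$. The distance between $\mathcal E_0$ and $\mathcal E_1$ is therefore $\gtrsim\sqrt{nK}\,K^{-(2d+2)\epsilon}$. Since $\|Q^{-1}\|\lesssim K^{2\epsilon}$, (F3) gives

$$-\log\mathbb Q_H(\mathcal E_1)\gtrsim nK^{1-(4d+6)\epsilon}=nK^{7/8}.$$

This proves assertion 1 for large $K$.

Now let $X$ be as in assertion 2. With probability $1-o(1)$, the realization is good, $Y\in\mathcal Y$, and $|\Psi(Y)-\psi[X]|\le\eta/3$ by (10). On this event $Y\in\mathcal E$. ∎

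## Appendix D. Proofs of the corollaries and of Proposition 1

We first note a consequence of (2). Suppose that $(L-\mu_K)/\sqrt{\nu_K}$ converges in law to $\mathcal N(0,1)$, with $\nu_K\gtrsim1$. Convolution does not increase the Kolmogorov distance. So $F_n$ is within $o(1)$ of the distribution function of $\mathcal N(n\mu_K,\,n^2\nu_K+nV)$, uniformly in $n$. As $n^2\nu_K+nV\gtrsim s^2$, (2) gives

$$\sup_{n,M}\left|P^\star(n,M)-\Phi\Big(\frac{\log M-n\mu_K}{\sqrt{n^2\nu_K+nV}}\Big)\right|\to0.\tag{11}$$

### A. Proof of Corollary 1

The lower bound on the covariance lets us write, in law, $H=H_0+(bK)^{-1/2}Z$ with $Z$ standard complex Gaussian and $H_0$ an independent Gaussian matrix. A net argument gives $\mathbb E\|H_0\|\lesssim1$, and Gaussian concentration gives the rest of A3. So A1–A3 hold with suitable constants.

Identify $H$ with a vector $x\in\mathbb R^{2NK}$ with mean $\mu$ and covariance $\mathcal C$. Put $\xi=x^{\mathsf T}\mathcal C^{-1}(x-\mu)-2NK$. Then

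$$\mathbb E\xi=0,\qquad\operatorname{Var}\xi=4NK+\mu^{\mathsf T}\mathcal C^{-1}\mu\lesssim K^2.$$

Gaussian integration by parts gives $\mathbb E[L\xi]=\mathbb E[x^{\mathsf T}\nabla L]=2\lambda K$. By the Cauchy–Schwarz inequality, $\operatorname{Var}L\gtrsim1$.

Since $\|QHS^{1/2}\|\le1/2$, we have $\|\nabla L\|_F=2\|QHS\|_F\lesssim\sqrt K$. The second derivative of $L$ in direction $\Delta$ is

$$2\operatorname{tr}(Q\Delta S\Delta^*)-\|Q^{1/2}(\Delta SH^*+HS\Delta^*)Q^{1/2}\|_F^2.$$

As $\|Q^{1/2}HS^{1/2}\|\le1$, this shows $\|\nabla^2L\|\lesssim1$.

Chatterjee's inequality [20, Thm. 2.2] bounds the total variation distance between $L$ and the normal law with the same mean and variance by

$$\frac{2\sqrt5\,\|\mathcal C\|^{3/2}\,(\mathbb E\|\nabla L\|_F^4)^{1/4}\,(\mathbb E\|\nabla^2L\|^4)^{1/4}}{\operatorname{Var}L}\lesssim\frac1K.$$

Now apply (11). ∎

### B. Proof of Corollary 2

The law of $H$ is invariant under signed permutations of its columns. By concavity and averaging, $S=I$ is a maximizer. The Marčenko–Pastur law gives $\lambda\to\lambda_0=\delta/(1+\delta)$. Hence $V/K\to1-(1+\delta)^{-2}$.

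The results of [10, Thms. 3.1–3.3] apply to i.i.d. centered entries with unit variance, $\mathbb Ez^2=0$ and a finite eighth moment. For a constant variance profile, their variance matrix has all entries equal to $\chi/K$, and their bias integrand is $\frac\kappa2\,d\chi/d\sigma^2$. They therefore give

$$L-KC\ \Rightarrow\ \mathcal N\big(-\tfrac12\kappa\chi,\ -\log(1-\chi)+\kappa\chi\big),$$

with a positive variance. Substituting this in (11) proves the formula.

It remains to identify $\theta_+$. In [6] it is defined by

$$\theta_+^2=-\beta\log(1-\chi)+c+\sigma^4\delta'-\delta'(1+\delta)^{-4},\qquad\delta'=d\delta/d\sigma^2.$$

From $\sigma^2\delta=c-\lambda_0$ we get $\delta'=-\delta^2/(c-\lambda_0^2)$. Thus

$$c+\sigma^4\delta'-\frac{\delta'}{(1+\delta)^4}=c+\frac{\lambda_0^2(1-\lambda_0)^2-(c-\lambda_0)^2}{c-\lambda_0^2}=2\lambda_0-\lambda_0^2=1-\frac1{(1+\delta)^2}.\qquad∎$$

### C. Proof of Proposition 1

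The example exploits non-uniqueness of the optimal input, which also governs the rank-one case in [5]. Let $K=2N$, $T=I$, $R=0$ and $H=H_0=[I_N,\ t\Omega]$. Here $\Omega$ is drawn from the Gaussian unitary ensemble with $\mathbb E|\Omega_{ij}|^2=1/N$, and $t>1$ is a constant.

The objective defining $S$ is invariant under conjugation by $\operatorname{diag}(O,\pm O)$ for unitary $O$. By concavity, there is a maximizer $S_0=\operatorname{diag}((2-y)I,\,yI)$ with $y\in[0,2]$. The objective divided by $N$ converges to the strictly concave function

$$y\mapsto\int\log(3-y+yt^2x^2)\,\mu_{\rm sc}(dx),$$

where $\mu_{\rm sc}$ is the semicircle law of unit variance.

The derivative of this function at $y=0$ is $(t^2-1)/3>0$. At $y=2$ it is $\int\frac{t^2x^2-1}{1+2t^2x^2}\,\mu_{\rm sc}(dx)$. By Jensen's inequality this is negative for $t=1$, hence also for $t$ close to $1$. Fix such a $t>1$. The optimal $y$ then converges to a point of $(0,2)$.

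Now put

$$S_1=S_0+\sqrt{y(2-y)}\begin{pmatrix}0&iI\\-iI&0\end{pmatrix}\succeq0.$$

Since $\Omega$ is Hermitian, $HS_1H^*=HS_0H^*$. So $S_1$ is also a maximizer, with the same $\lambda$, and

$$V(S_0)-V(S_1)=\lambda^2Ky(2-y)\gtrsim K.$$

Since $\|H\|_F^2\ge N$, Lemma 1 and the upper bound in (5) hold for every maximizer. All maximizers have the same $\mathbb EL$, and each has $\operatorname{Var}L\lesssim1$ by the Poincaré inequality.

Take $n=1$ and $\log M=\mathbb EL+r\sqrt K+O(1)$. If the lower bound in (2) held for some maximizers $S$, we would have

$$\Phi\big(r\sqrt{K/V(S)}\big)\le\Phi\big(r\sqrt{K/V(S_j)}\big)+o(1),\qquad j=0,1.$$

The choice $r=-1$ gives $V(S)\le V(S_1)+o(K)$, and the choice $r=1$ gives $V(S)\ge V(S_0)-o(K)$. These are incompatible. ∎
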